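\documentclass[12pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks,citecolor=blue,linkcolor=red,urlcolor=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\VV}{\mathbb{V}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathrm{A}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cN}{\mathcal{N}}
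\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\EA}{\mathscr{E}_{\A}(\HH)}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Essential $m$-dissipativity for 2D SCBF equations]
{The Kolmogorov operator of 2D stochastic convective Brinkman-Forchheimer
equations: A short proof of essential $m$-dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Convective Brinkman-Forchheimer equations, Kolmogorov operator,
invariant measure, core, maximum principle}
\subjclass[2020]{Primary 35R15, 47D07; Secondary 60H15, 37L40, 76D03}

\begin{abstract}
We study the stochastic convective Brinkman-Forchheimer (SCBF) equations
\[
\dd u+\left[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p\right]\dd t
=\sqrt{\Q}\,\dd\W,\qquad\nabla\cdot u=0,
\]
with the no-slip condition in a smooth bounded planar domain, for
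$\mu,\alpha,\beta>0$ and $r\in\{1,2,3\}$. Suppose that $\Tr(\A\Q)<\infty$, where
$\A$ is the Stokes operator. Gautam and Mohan proved that, if $\mu(\mu+\alpha)^2$
is large compared with the noise, the Kolmogorov operator on exponential functions
is essentially $m$-dissipative in $\LL^2$ of the invariant measure. We give a short
proof of this theorem which needs no such largeness condition and applies to every
invariant probability measure. It combines a Lyapunov inequality and a maximum
principle for the Galerkin system with a duality argument. The stochastic flow is
never differentiated, and no auxiliary Kolmogorov equation is solved in infinite
dimensions.
\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

The purpose of this article is to give a short proof that exponential functions
form a core for the generator of the two-dimensional stochastic convective
Brinkman-Forchheimer (SCBF) equations described below.

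\subsection{The model}
Let $\cO\subset\R^2$ be a smooth bounded domain. The velocity $u$ and the pressure
$p$ of a randomly forced incompressible fluid in a porous medium are modelled by
\begin{equation}\label{model}
\left\{
\begin{aligned}
\dd u+\left[-\mu\Delta u+(u\cdot\nabla)u+\alpha u+\beta|u|^{r-1}u+\nabla p\right]\dd t
&=\sqrt{\Q}\,\dd\W&&\text{in }(0,\infty)\times\cO,\\
\nabla\cdot u&=0&&\text{in }(0,\infty)\times\cO,\\
u&=0&&\text{on }(0,\infty)\times\partial\cO.
\end{aligned}
\right.
\end{equation}
Here $\mu,\alpha,\beta>0$ are the \emph{Brinkman}, \emph{Darcy} and
\emph{Forchheimer} coefficients, and $r\in\{1,2,3\}$ is the \emph{absorption
exponent}. The process $\W$ is a cylindrical Wiener process in the space $\HH$ of
square integrable solenoidal fields, and $\Q$ is a trace class covariance. The
choice $\alpha=\beta=0$ would give the stochastic Navier-Stokes equations (SNSE).

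\subsubsection{Kolmogorov equations}
Let $\eta$ be an invariant measure for \eqref{model}. The transition semigroup has
a generator $\cN_2$ in $\LL^2(\HH;\eta)$. On exponential functions, It\^o's formula
produces an explicit differential operator $\cN_0$, the \emph{Kolmogorov operator}
(see \eqref{N0}). The question is whether $\cN_2$ is the closure of $\cN_0$, that
is, whether $\cN_0$ is \emph{essentially $m$-dissipative}. If it is, then for
$\lambda>0$ and $f\in\LL^2(\HH;\eta)$ the Kolmogorov equation
$\lambda\varphi-\cN_0\varphi=f$ has exactly one strong solution in the sense of
Friedrichs.

Barbu, Da Prato and Debussche \cite{BDD} answered this question for 2D SNSE in a
bounded domain when the viscosity is large. The authors in \cite{BDD2,St} treated
periodic flows. For \eqref{model}, Gautam and Mohan \cite[Theorem 6.2]{GM} obtained
$\overline{\cN_0}=\cN_2$ for injective $\Q$ under the assumptions
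$\Tr(\A\Q)<\infty$ and
\begin{equation}\label{large}
\mu(\mu+\alpha)^2>\gamma_1\max\{4\Tr(\Q),\Tr(\A^{2\delta}\Q)\},
\end{equation}
where $\A$ is the Stokes operator, $\delta\in(0,\frac12)$ and $\gamma_1$ is a
suitable constant. They applied this result to optimal control and optimal stopping.
The same authors later found a simpler argument on the torus, which also allows
jump noise \cite{GM2}. It needs the absorption to dominate the convection ($r>3$,
or $r=3$ with a lower bound on $\beta\mu$), and it does not cover the theorem of
\cite{GM}.

We prove that theorem without \eqref{large}, for every invariant probability measure
(Theorem \ref{main}). The assumption $\Tr(\A\Q)<\infty$ is kept.

\subsection{Difficulties, strategies and novelties}
One has to show that $\I-\cN_0$ has dense range. The authors in \cite{GM}, following
\cite{BDD}, truncate the nonlinear terms and use the resolvent of the truncated
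equation. By differentiating the flow, they bound the gradient of this resolvent by
a multiple of $e^{\kappa\|x\|_{\HH}^2}$. The truncation error must then be integrated
against this prescribed weight. This leads to long weighted estimates for the
invariant measures of the truncated equations, and to the condition \eqref{large}.
Uniqueness of $\eta$ is used to identify the limit of these measures. A further
approximation result places the resolvent in the domain of $\overline{\cN_0}$.

We use different test functions. Let $\cL_n$ be the generator of the $n$-th Galerkin
system, and put $\cK(x)=\mu^{-1}\|\nabla x\|_{\LL^2}^2$. For a Lipschitz function
$g$ with $|g|\le1$, we solve the finite-dimensional equation
\[
(1+\cK-\cL_n)u_n=(1+\cK)g.
\]
The maximum principle gives $|u_n|\le1$ and a bound for $\D u_n$ which depends
neither on $x$ nor on $n$. If a real function $\rho$ is orthogonal to the range of
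$\I-\cN_0$, then testing with $u_n$ and letting $n\to\infty$ yields
\[
\int_{\HH}(1+\cK)g\rho\,\dd\eta\le\int_{\HH}\cK|\rho|\,\dd\eta.
\]
When $g$ approaches the sign of $\rho$, the terms containing $\cK$ cancel and we are
left with $\rho=0$.

The passage to the limit needs only unweighted $\LL^2(\HH;\eta)$ bounds for $\cK$ and
for the drift. We obtain them from a Lyapunov function which involves a small power
$\A^s$. The convective term cancels at $s=0$, and the Schwarz lemma turns this
cancellation into a factor $s$. We can therefore take $s$ small instead of taking the
viscosity large. The whole proof uses no derivative of the flow, no truncated
equation in infinite dimensions, no approximating invariant measures and no
uniqueness of $\eta$. Apart from the well-posedness of \eqref{model}, its inputs are
textbook results, chiefly Sobolev inequalities and Schauder theory in $\R^n$.

Several ingredients come from earlier work. The form of the Lyapunov function is that
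of \cite{BDD,GM}. Adding a potential in order to obtain gradient bounds is an idea of
Da Prato and Debussche \cite{DD03,DD07,DD08}. Dimension-free estimates for Galerkin
approximations are the basis of the approach of R\"ockner and Sobol \cite{RS}. Testing
against solutions of finite-dimensional equations is the approximative Holmgren method
of Bogachev, Da Prato, R\"ockner and Shaposhnikov \cite{BDRS}, who derive weighted
gradient bounds from the maximum principle. We double the variables as in \cite{IL},
and our last step is in the spirit of Kato's inequality \cite{Ka}. Extracting a
commutator bound from an analytic family goes back to \cite{RW,IS}. What we add is
the use of the same factor $1+\cK$ on both sides of the test equation, together with
the resulting cancellation, and the choice of a small $s$.

\subsection{Organization of the paper}
Section \ref{sec2} fixes the notation and collects elementary inequalities.
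Section \ref{sec3} introduces the semigroup and the two operators $\cN_0$ and
$\cN_2$. In Section \ref{sec4}, we prove the moment bound (Lemma \ref{moments}) and
construct the test functions (Lemma \ref{test}). Section \ref{sec5} contains the main
result and the carr\'e du champ identity.

\section{Mathematical Formulation}\label{sec2}

The letter $C$ denotes constants which may depend on $\cO,\mu,\alpha,\beta,r$ and
$\Q$, but not on the Galerkin dimension $n$.

\subsection{Function spaces and the linear operator}
Let $\HH$ and $\VV$ be the closures of the smooth, compactly supported, divergence
free fields in $\mathrm{L}^2(\cO;\R^2)$ and $\mathrm{H}^1_0(\cO;\R^2)$, respectively.
We write $(\cdot,\cdot)$ for the inner product of $\HH$, $\langle\cdot,\cdot\rangle$
for the duality between $\VV'$ and $\VV$, and $\PP_{\HH}$ for the orthogonal
projection onto $\HH$. The Stokes operator $\A=-\PP_{\HH}\Delta$, with
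$\D(\A)=\VV\cap\HH^2(\cO)$, has an orthonormal basis of eigenvectors $e_k$ with
eigenvalues $0<\lambda_1\le\lambda_2\le\cdots$. Let $\Pi_n$ be the orthogonal
projection onto $\HH_n=\mathrm{span}\{e_1,\dots,e_n\}$. For $s\ge0$ and $x\in\HH$,
we set
\[
\|x\|_s^2=\sum_{k\ge1}\lambda_k^s|(x,e_k)|^2\in[0,\infty].
\]
Thus $\|x\|_0=\|x\|_{\HH}$, $\|x\|_1=\|\nabla x\|_{\LL^2}$ and
$\|x\|_2=\|\A x\|_{\HH}$. By H\"older's inequality, $\log\|x\|_s$ is convex in $s$.
In particular,
\begin{equation}\label{convex}
\|x\|_b\|x\|_c\le\|x\|_a\|x\|_d\quad\text{if }a\le b\le c\le d\text{ and }a+d=b+c.
\end{equation}
We use the Ladyzhenskaya and Gagliardo-Nirenberg inequalities
\begin{equation}\label{lady}
\|x\|_{\LL^4}^2\le\sqrt2\,\|x\|_0\|x\|_1,\qquad
\|x\|_{\LL^6}^3\le C\|x\|_0\|x\|_1^2.
\end{equation}
Since $\D(\A^{s/2})\subset\HH^s(\cO)$ continuously for $0\le s\le2$, the Sobolev and
Agmon inequalities give
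\begin{equation}\label{sob}
\|x\|_{\LL^4}\le C\|x\|_{1/2},\qquad
\|\nabla x\|_{\LL^4}\le C\|x\|_{3/2},\qquad
\|x\|_{\LL^\infty}^2\le C\|x\|_{1/2}\|x\|_{3/2}.
\end{equation}
These hold for complex-valued fields as well.

\subsection{Bilinear and nonlinear operators}
For $x,v,w\in\VV$, the form $b(x,v,w)=\int_{\cO}(x\cdot\nabla)v\cdot w\,\dd\xi$ is
antisymmetric in $v$ and $w$. We treat convection and damping together by setting
\[
q_x=\alpha+\beta|x|^{r-1},\qquad G(x)=(x\cdot\nabla)x+q_xx,\qquad
\langle\F(x),v\rangle=\int_{\cO}G(x)\cdot v\,\dd\xi.
\]
In the notation of \cite{GM}, $\F(x)=\alpha x+\B(x)+\beta\mathcal{C}(x)$. The maps
$G:\VV\to\LL^{4/3}$ and $\F=\PP_{\HH}G:\D(\A)\to\HH$ are continuous, and
\begin{equation}\label{G}
\|G(x)\|_{\LL^{4/3}}^{4/3}\le C(1+\|x\|_1^2+\|x\|_{\LL^4}^4)
\le C(1+\|x\|_0^2)(1+\|x\|_1^2).
\end{equation}
The rate of energy dissipation is
\[
\cJ(x):=\langle\mu\A x+\F(x),x\rangle
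=\mu\|x\|_1^2+\alpha\|x\|_0^2+\beta\|x\|_{\LL^{r+1}}^{r+1}.
\]
The map $x\mapsto q_xx$ is monotone. Hence, for $x,y\in\VV$ and $z=x-y$,
\begin{equation}\label{mono}
\langle\F(x)-\F(y),z\rangle\ge b(z,x,z)\ge-\sqrt2\,\|x\|_1\|z\|_0\|z\|_1.
\end{equation}
Finally, let $x\in\D(\A)$ and $0<s\le\frac12$. Logarithmic convexity gives
\[
\|x\|_1^2\le\|x\|_{1/2}\|x\|_{3/2}\le\|x\|_s\|x\|_{2-s}
\le\|x\|_s\|x\|_0^{s/2}\|x\|_2^{1-s/2},
\]
while \eqref{lady} and \eqref{sob} give
$\|\F(x)\|_0\le C(1+\|x\|_0)(1+\|x\|_{1/2}\|x\|_{3/2})$. By Young's inequality,
\begin{equation}\label{growth}
\begin{aligned}
\|\F(x)\|_0^2+\|x\|_1^4&\le C(1+\|x\|_s^2)^3(1+\|x\|_2^2)^{1-s/2}\\
&\le\frac{\mu^2}{2}\|x\|_2^2+C_s(1+\|x\|_s^2)^{6/s}.
\end{aligned}
\end{equation}

\section{Stochastic convective Brinkman-Forchheimer equations}\label{sec3}

\subsection{Abstract formulation of the stochastic system}
From now on, $\Q$ is a bounded, symmetric and non-negative operator on $\HH$ with
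\begin{equation}\label{noise}
\ker\Q=\{0\},\qquad\Tr(\A\Q):=\sum_{k\ge1}\lambda_k(\Q e_k,e_k)<\infty.
\end{equation}
Both conditions are assumed in \cite[Section 3 and Theorem 6.2]{GM}. The first can be
dropped (Remark \ref{degenerate}), and the second implies $\Tr(\A^s\Q)<\infty$ for
$0\le s\le1$. The projection of \eqref{model} onto $\HH$ is
\begin{equation}\label{spde}
\dd X+[\mu\A X+\F(X)]\,\dd t=\sqrt{\Q}\,\dd\W,\qquad X(0)=x\in\HH.
\end{equation}
We take as known the following facts, which are needed to state the problem. For
every $x\in\HH$, there is a pathwise unique adapted process $X(\cdot,x)$ which
satisfies \eqref{spde} in $\VV'$ and has paths in
$\mathrm{C}([0,T];\HH)\cap\mathrm{L}^2(0,T;\VV)$ for all $T$
(\cite[Theorem 3.7]{Mo}; see also \cite{KM}). These processes form a Markov family
with a jointly measurable transition function (\cite{On}).

\subsection{Transition semigroup and Kolmogorov operator}
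Let $\PP_t\varphi(x)=\E[\varphi(X(t,x))]$, and let $\eta$ be \emph{any} invariant
Borel probability measure for $\PP_t$. Such measures exist by the Krylov-Bogoliubov
theorem. By Jensen's inequality and the continuity of paths, $\PP_t$ extends to a
strongly continuous contraction semigroup on the complex space $\LL^2(\HH;\eta)$.
Its generator is $\cN_2$. On the algebra
\[
\EA=\mathrm{span}\{x\mapsto e^{i(h,x)}:h\in\D(\A)\},
\]
the Kolmogorov operator is defined by
\begin{equation}\label{N0}
\cN_0\varphi(x)=\frac12\Tr[\Q\D^2\varphi(x)]-\langle\mu\A x+\F(x),\D\varphi(x)\rangle,
\qquad x\in\VV.
\end{equation}
Lemma \ref{moments} will show that $\eta(\D(\A))=1$ and that
$\cN_0\varphi\in\LL^2(\HH;\eta)$.

\section{Some Auxiliary Results}\label{sec4}

\subsection{An approximated problem}
The Galerkin system
\[
\dd X_n+[\mu\A X_n+\Pi_n\F(X_n)]\,\dd t=\Pi_n\sqrt{\Q}\,\dd\W,\qquad X_n(0)=\Pi_nx,
\]
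has locally Lipschitz coefficients. With $\Q_n=\Pi_n\Q\Pi_n$, its generator is
\[
\cL_nu(x)=\frac12\Tr[\Q_n\D^2u(x)]-(\mu\A x+\F(x),\D u(x)),\qquad x\in\HH_n.
\]
Its solutions are global, because
\begin{equation}\label{energy}
\cL_n\|x\|_0^2\le\Tr(\Q)-2\cJ(x).
\end{equation}
The following standard argument transfers Lyapunov inequalities from $\cL_n$ to
$\eta$.

\begin{lemma}\label{transfer}
Let $\Phi,U:\HH\to[0,\infty]$ be lower semicontinuous, with $\Phi<\infty$
$\eta$-a.e., and let $c\ge0$. Suppose that, for every $n$, we have
$\Phi\circ\Pi_n\le\Phi$, $\Phi|_{\HH_n}\in\mathrm{C}^2(\HH_n)$ and
$\cL_n\Phi\le c-U$ on $\HH_n$. Then $\int_{\HH}U\,\dd\eta\le c$.
\end{lemma}

\begin{proof}
Fix $x\in\HH$. Put $z=\Pi_nX-X_n$ and
$\eps_n=\|G(X)-G(\Pi_nX)\|_{\LL^{4/3}}$. By \eqref{G} and dominated convergence,
$\int_0^T\eps_n^{4/3}\dd t\to0$ almost surely. The equation for $z$ contains no
noise, so \eqref{mono} gives
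\[
\frac12\frac{\dd}{\dd t}\|z\|_0^2+\mu\|z\|_1^2
\le\sqrt2\,\|X\|_1\|z\|_0\|z\|_1+\eps_n\|z\|_{\LL^4}.
\]
By \eqref{lady} and Young's inequality,
\[
\frac{\dd}{\dd t}\|z\|_0^2\le C(\|X\|_1^2+\eps_n^{4/3})\|z\|_0^2+C\eps_n^{4/3}.
\]
Since $z(0)=0$, Gr\"onwall's inequality shows that, almost surely, $X_n(t)\to X(t)$
in $\HH$ for all $t$.

It\^o's formula and localization yield $\E\int_0^TU(X_n)\,\dd t\le\Phi(x)+cT$. By
Fatou's lemma, the same bound holds for $X$. For $k>0$, invariance now gives
\[
\int_{\HH}(U\wedge k)\,\dd\eta
=\int_{\HH}\frac1T\int_0^T\PP_t(U\wedge k)\,\dd t\,\dd\eta
\le\int_{\HH}\min\Big\{k,\,c+\frac{\Phi}{T}\Big\}\dd\eta.
\]
Let $T\to\infty$ and then $k\to\infty$.
\end{proof}

\subsection{Moments of invariant measures}
The factor $s^2$ in the next lemma takes the place of a large viscosity.

\begin{lemma}\label{schwarz}
There is $c_0>0$ such that, for all $n$, all $x\in\HH_n$ and all $s\in(0,\frac12]$,
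\[
(\mu\A x+\F(x),\A^sx)\ge-c_0s^2(1+\cJ(x))\|x\|_s^2.
\]
\end{lemma}

\begin{proof}
Put $y=\A^{s/2}x$, and extend the form
$a(v,w)=b(x,v,w)+\int_{\cO}q_x\,v\cdot w\,\dd\xi$ bilinearly to complex fields. The
function
\[
f(\zeta)=a(\A^{-\zeta/2}y,\A^{\zeta/2}y)
=\sum_{j,k\le n}\Big(\frac{\lambda_k}{\lambda_j}\Big)^{\zeta/2}(y,e_j)(y,e_k)\,a(e_j,e_k)
\]
is entire and bounded on vertical strips. It satisfies
\[
f(0)=\int_{\cO}q_x|y|^2\dd\xi\ge0,\qquad f(s)=(\F(x),\A^sx).
\]
Let $\re\zeta=\pm\frac12$. Then one of the two fields $\A^{-\zeta/2}y$ and
$\A^{\zeta/2}y$, call it $v$, has $\|v\|_{1/2}=\|x\|_s$ and
$\|v\|_{3/2}=\|x\|_{1+s}$. The other, $w$, has $\|w\|_0=\|x\|_{1/2+s}$. By
antisymmetry, the derivative in $b$ can be placed on $v$. Using \eqref{sob} and then
\eqref{convex}, we find
\begin{align*}
|f(\zeta)|&\le\big(\|x\|_{\LL^4}\|\nabla v\|_{\LL^4}
+\|q_x\|_{\mathrm{L}^2}\|v\|_{\LL^\infty}\big)\|w\|_0\\
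&\le C\big(\|x\|_{1/2}\|x\|_{1+s}
+\|q_x\|_{\mathrm{L}^2}\|x\|_s^{1/2}\|x\|_{1+s}^{1/2}\big)\|x\|_{1/2+s}\\
&\le C\big(\|x\|_1+\|q_x\|_{\mathrm{L}^2}\big)\|x\|_s\|x\|_{1+s}\\
&\le C(1+\cJ(x))^{1/2}\|x\|_s\|x\|_{1+s}=:M.
\end{align*}
The last step uses $2(r-1)\le r+1$, and $C$ does not depend on $s$. By the three
lines theorem, $|f|\le M$ on the strip $|\re\zeta|\le\frac12$. The Schwarz lemma,
applied to $f-f(0)$ on the disc $|\zeta|\le\frac12$, gives $f(s)\ge f(0)-4Ms\ge-4Ms$.
To conclude, we note that $(\A x,\A^sx)=\|x\|_{1+s}^2$ and that, by Young's
inequality,
\[
4Ms\le\mu\|x\|_{1+s}^2+c_0s^2(1+\cJ(x))\|x\|_s^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{moments}
There is a function $\Gamma\in\LL^2(\HH;\eta)$ such that, for $\eta$-a.e.\ $x$,
\begin{equation}\label{Gamma}
1+\|x\|_2+\|x\|_1^2+\|\F(x)\|_0+\sup_n\|\F(\Pi_nx)\|_0\le\Gamma(x).
\end{equation}
Moreover, $R_n(x):=\F(x)-\F(\Pi_nx)$ tends to zero in $\LL^2(\HH,\eta;\HH)$.
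\end{lemma}

\begin{proof}
Choose first $\kappa>0$ and then $s\in(0,\frac12]$ so small that
\[
\frac{4\kappa^2\|\Q\|}{\mu\lambda_1}\le\frac\kappa2,\qquad12c_0s\le\frac\kappa2,
\]
where $\|\Q\|$ is the operator norm. Set $m=6/s$ and
\[
h(x)=\kappa\|x\|_0^2+m\log(1+\|x\|_s^2),\qquad\Psi=e^{h}.
\]
We compute on $\HH_n$. Lemma \ref{schwarz} gives
$\cL_n\|x\|_s^2\le\Tr(\A^s\Q)+2c_0s^2(1+\cJ)\|x\|_s^2$. By \eqref{energy} and the
concavity of the logarithm,
\[
\cL_nh\le C+(12c_0s-2\kappa)\cJ\le C-\frac{3\kappa}{2}\cJ.
\]
Since $\mu\lambda_1\|x\|_0^2\le\cJ$ and
$\|\sqrt\Q\A^sx\|_0^2\le\Tr(\A^s\Q)\|x\|_s^2$, we also have
\[
\frac12\|\sqrt\Q\,\D h\|_0^2
\le4\kappa^2\|\sqrt\Q x\|_0^2+4m^2\frac{\|\sqrt\Q\A^sx\|_0^2}{(1+\|x\|_s^2)^2}
\le\frac\kappa2\cJ+C.
\]
Therefore
\[
\cL_n\Psi=\Big(\cL_nh+\frac12\|\sqrt\Q\,\D h\|_0^2\Big)\Psi
\le(C-\kappa\cJ)\Psi\le C'-\Psi.
\]
The last inequality holds, with $C'$ independent of $n$, because $\Psi$ is bounded on
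$\{x\in\VV:\kappa\cJ(x)\le C+1\}$. Next, \eqref{growth} gives
\[
\cL_n\|x\|_1^2\le\Tr(\A\Q)-\mu\|x\|_2^2+\frac1\mu\|\F(x)\|_0^2
\le\Tr(\A\Q)-\frac\mu2\|x\|_2^2+\frac{C_s}{\mu}\Psi.
\]
Hence $\cL_n\Phi\le C-U$, where
\[
\Phi=\frac2\mu\|x\|_1^2+\Big(1+\frac{2C_s}{\mu^2}\Big)\Psi,\qquad U=\|x\|_2^2+\Psi.
\]

All the norms $\|\cdot\|_a$ are lower semicontinuous on $\HH$, and $\Pi_n$ does not
increase them. By \eqref{energy}, Lemma \ref{transfer} applies to the pair
$\|x\|_0^2$, $2\mu\|x\|_1^2$ and shows that $\eta(\VV)=1$. Thus $\Phi<\infty$
$\eta$-a.e., and a second application gives $\int_{\HH}U\,\dd\eta<\infty$. By
\eqref{growth} and $U\circ\Pi_n\le U$, the bound \eqref{Gamma} holds with
$\Gamma=C\sqrt U$. Finally, $R_n(x)\to0$ for every $x\in\D(\A)$, and dominated
convergence proves the last assertion.
\end{proof}

\subsection{Test functions}
We set $\cK(x)=\mu^{-1}\|x\|_1^2$.

\begin{lemma}\label{test}
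Let $g:\HH\to[-1,1]$ be Lipschitz with constant $\ell$, and put
$\Lambda=4\ell+8/\mu$. For every $n$, there is a real function
$u\in\mathrm{C}^2(\HH_n)$ such that, on $\HH_n$,
\begin{equation}\label{pde}
\cL_nu=(1+\cK)(u-g),\qquad|u|\le1,\qquad\|\D u\|_0\le\Lambda.
\end{equation}
\end{lemma}

\begin{proof}
\textbf{Step 1:} \emph{Existence.}
By \eqref{noise}, $\Q_n$ is positive definite on $\HH_n$. Thus $\cL_n-(1+\cK)$ is a
strictly elliptic operator with locally Lipschitz coefficients and a negative zeroth
order term. On each ball, the equation in \eqref{pde} therefore has a classical
solution with zero boundary values \cite[Theorem 6.14]{GT}. At an interior maximum we
have $\cL_nu\le0$, and so $u\le g\le1$. In the same way, $u\ge-1$. The interior
Schauder estimates \cite[Theorem 6.2]{GT} bound these solutions in
$\mathrm{C}^{2,1/2}$ on each compact set as the radius tends to infinity. A
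subsequence converges to a solution $u\in\mathrm{C}^2(\HH_n)$ with $|u|\le1$.

\smallskip\noindent
\textbf{Step 2:} \emph{The Lipschitz bound.}
For $\eps>0$, let
\[
\theta=\max_{x,y\in\HH_n}
\left\{u(x)-u(y)-\Lambda\|x-y\|_0-\eps(\|x\|_0^2+\|y\|_0^2)\right\}.
\]
It suffices to prove that $\theta\le2\eps\Tr(\Q)$, since we can then let $\eps\to0$.
We may assume that $\theta>0$. At a maximum point $(x,y)$ we then have $z=x-y\ne0$
and
\[
\D u(x)=\frac{\Lambda z}{\|z\|_0}+2\eps x,\qquad
\D u(y)=\frac{\Lambda z}{\|z\|_0}-2\eps y,\qquad
\D^2u(x)-\D^2u(y)\le4\eps\I.
\]
The last relation follows by translating $x$ and $y$ by the same vector. Put
$a=\max\{\|x\|_1,\|y\|_1\}$. From \eqref{mono} and $\cJ\ge0$, we get
\begin{equation}\label{upper}
\cL_nu(x)-\cL_nu(y)\le2\eps\Tr(\Q)-\Lambda\mu\frac{\|z\|_1^2}{\|z\|_0}
+\sqrt2\,\Lambda a\|z\|_1.
\end{equation}
On the other hand, $v=u-g$ satisfies $|v|\le2$ and
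$v(x)-v(y)\ge\theta+(\Lambda-\ell)\|z\|_0$. The larger of $\cK(x)$ and $\cK(y)$ is
$a^2/\mu$, and they differ by at most $2a\|z\|_1/\mu$. Hence the equation gives
\begin{equation}\label{lower}
\begin{aligned}
\cL_nu(x)-\cL_nu(y)&\ge\Big(1+\frac{a^2}{\mu}\Big)(v(x)-v(y))-2|\cK(x)-\cK(y)|\\
&\ge\theta+(\Lambda-\ell)\frac{a^2}{\mu}\|z\|_0-\frac4\mu a\|z\|_1.
\end{aligned}
\end{equation}
We compare \eqref{upper} with \eqref{lower} and use
$\mu\|z\|_1^2/\|z\|_0+a^2\|z\|_0/\mu\ge2a\|z\|_1$. This yields
\[
\theta-2\eps\Tr(\Q)\le\Big(\sqrt2\,\Lambda+\frac4\mu-2(\Lambda-\ell)\Big)a\|z\|_1
=\Big(\sqrt2-\frac32\Big)\Lambda a\|z\|_1\le0.\qedhere
\]
\end{proof}

\section{Essential \texorpdfstring{$m$}{m}-dissipativity of the Kolmogorov operator:
Main result}\label{sec5}

\begin{theorem}\label{main}
Let $\mu,\alpha,\beta>0$ and $r\in\{1,2,3\}$, let $\Q$ satisfy \eqref{noise}, and let
$\eta$ be an invariant probability measure for \eqref{spde}. Then $\cN_0$, with
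domain $\EA$, is dissipative in $\LL^2(\HH;\eta)$, and its closure is the generator
$\cN_2$ of $\{\PP_t\}_{t\ge0}$.
\end{theorem}

\begin{proof}
\textbf{Step 1:} \emph{$\cN_2$ extends $\cN_0$.}
Let $\varphi(x)=e^{i(h,x)}$ with $h\in\D(\A)$. By \eqref{Gamma},
\begin{equation}\label{expbound}
|\cN_0\varphi|\le C(1+\|h\|_0^2)\Gamma\in\LL^2(\HH;\eta).
\end{equation}
We apply It\^o's formula to the real process $(h,X(t))$ and take expectations. By
\eqref{expbound}, invariance and Fubini's theorem,
\[
\PP_t\varphi-\varphi=\int_0^t\PP_\tau\cN_0\varphi\,\dd\tau
\quad\text{in }\LL^2(\HH;\eta).
\]
Strong continuity gives $\varphi\in\D(\cN_2)$ and $\cN_2\varphi=\cN_0\varphi$. As
$\cN_2$ generates a contraction semigroup, $\cN_0$ is dissipative.

The operator $\I-\cN_2$ is an isomorphism from $\D(\cN_2)$, with the graph norm, onto
$\LL^2(\HH;\eta)$. It therefore remains to prove that $(\I-\cN_0)\EA$ is dense. This
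space is stable under complex conjugation. So we take a \emph{real}
$\rho\in\LL^2(\HH;\eta)$ orthogonal to it, and we show that $\rho=0$.

\smallskip\noindent
\textbf{Step 2:} \emph{Cylindrical test functions.}
For $u=e^{i(h,\cdot)}$ with $h\in\HH_n$, the orthogonality relation reads
\begin{equation}\label{dual}
\int_{\HH}\big[(u-\cL_nu)(\Pi_nx)+\langle R_n(x),\D u(\Pi_nx)\rangle\big]
\rho(x)\,\eta(\dd x)=0.
\end{equation}
By Fourier inversion, \eqref{expbound} and Fubini's theorem, \eqref{dual} holds for
$u\in\mathrm{C}_c^\infty(\HH_n)$. By mollification, it holds for
$u\in\mathrm{C}^2_c(\HH_n)$.

Now let $u\in\mathrm{C}^2(\HH_n)$ be such that $u$, $\D u$ and $\cL_nu/(1+\cK)$ are
bounded. Take $\chi\in\mathrm{C}_c^\infty(\HH_n)$ equal to $1$ near the origin, and
put $\chi_k=\chi(\cdot/k)$. Then
\[
\cL_n(\chi_ku)-\chi_k\cL_nu=u\cL_n\chi_k+(\Q_n\D\chi_k,\D u).
\]
At $\Pi_nx$, the right-hand side is $O(\Gamma(x)/k)$ by \eqref{Gamma}. We apply
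\eqref{dual} to $\chi_ku$ and let $k\to\infty$. Since $\Gamma|\rho|$ is integrable,
dominated convergence gives \eqref{dual} for $u$.

\smallskip\noindent
\textbf{Step 3:} \emph{$\rho$ vanishes.}
Let $g:\HH\to[-1,1]$ be Lipschitz, and let $u_n$ be the function given by
Lemma \ref{test}. Then $u_n-\cL_nu_n=(1+\cK)g-\cK u_n$. Since $|u_n|\le1$ and
$\cK\circ\Pi_n\le\cK$, the identity \eqref{dual} implies
\begin{equation}\label{last}
\int_{\HH}[(1+\cK)g](\Pi_nx)\,\rho(x)\,\eta(\dd x)
\le\int_{\HH}\cK|\rho|\,\dd\eta+\Lambda\int_{\HH}\|R_n\|_0|\rho|\,\dd\eta.
\end{equation}
We let $n\to\infty$. By Lemma \ref{moments} and dominated convergence,
\[
\int_{\HH}(1+\cK)g\rho\,\dd\eta\le\int_{\HH}\cK|\rho|\,\dd\eta<\infty.
\]
Bounded Lipschitz functions are dense in $\mathrm{L}^1$ of the finite Borel measure
$(1+\cK)|\rho|\,\eta$. After truncating at $\pm1$, we may thus let $g$ tend to the
sign of $\rho$ in that space. We obtain
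\[
\int_{\HH}(1+\cK)|\rho|\,\dd\eta\le\int_{\HH}\cK|\rho|\,\dd\eta,
\]
and hence $\rho=0$.
\end{proof}

The next two remarks are not needed for the theorem of \cite{GM}.

\begin{remark}[Degenerate noise]\label{degenerate}
Theorem \ref{main} holds without the condition $\ker\Q=\{0\}$, which was used only in
Step 1 of Lemma \ref{test}. Indeed, fix $n$ and apply that lemma with
$\Q_n+\sigma\I$ in place of $\Q_n$. The bounds in \eqref{pde} do not depend on
$\sigma>0$. Along a sequence $\sigma\to0$, the solutions converge locally uniformly
and their gradients converge weakly-$*$ in $\mathrm{L}^\infty$. The limit $u$ is
Lipschitz and satisfies \eqref{pde} in the sense of distributions. Its mollification
at scale $\eps\le1$ obeys the same two bounds. The second order part of $\cL_n$
commutes with mollification. On the unit ball around $x$, the drift and
$(1+\cK)(u-g)$ have Lipschitz constants at most $C_{n,g}(1+\|x\|_0^2)$. The mollified
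function therefore solves the equation in \eqref{pde} up to an error bounded by
$C_{n,g}\,\eps(1+\|x\|_0^2)$. It is admissible in \eqref{dual}, and letting
$\eps\to0$ gives \eqref{last} again.
\end{remark}

\begin{remark}[Navier-Stokes equations]
Our estimates use only $\alpha,\beta\ge0$. For $\alpha=\beta=0$, the facts recalled
after \eqref{spde} are classical (see \cite[Chapter 2]{KS}). Hence
Theorem \ref{main} and the bound $\int_{\HH}\|\A x\|_{\HH}^2\,\eta(\dd x)<\infty$ also
hold for 2D SNSE with the no-slip condition, for every $\mu>0$, provided that
$\Tr(\A\Q)<\infty$.
\end{remark}

\subsection{The carr\'e du champ identity}
As in \cite{BDD,GM}, the core property gives an integration by parts formula, now
without \eqref{large}.

\begin{corollary}
Under the assumptions of Theorem \ref{main}, the map
$\varphi\mapsto\sqrt\Q\,\D\varphi$ on $\EA$ has a unique continuous extension from
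$\D(\cN_2)$, with the graph norm, into $\LL^2(\HH,\eta;\HH)$. For all
$\varphi\in\D(\cN_2)$,
\[
\re\int_{\HH}\overline\varphi\,\cN_2\varphi\,\dd\eta
=-\frac12\int_{\HH}\|\sqrt\Q\,\D\varphi\|_0^2\,\dd\eta.
\]
\end{corollary}

\begin{proof}
For $\varphi\in\EA$, we have $|\varphi|^2\in\EA$ and
$\cN_0|\varphi|^2=2\re(\overline\varphi\,\cN_0\varphi)+\|\sqrt\Q\,\D\varphi\|_0^2$.
The left-hand side has integral zero by invariance. This proves the identity on
$\EA$, and it bounds the norm of $\sqrt\Q\,\D\varphi$ by the graph norm of $\varphi$.
By Theorem \ref{main}, $\EA$ is dense in $\D(\cN_2)$ for that norm.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BDD} V. Barbu, G. Da Prato and A. Debussche, The Kolmogorov equation
associated to the stochastic Navier-Stokes equations in 2D, \emph{Infin. Dimens.
Anal. Quantum Probab. Relat. Top.}, \textbf{7}(2) (2004), 163--182.

\bibitem{BDD2} V. Barbu, G. Da Prato and A. Debussche, Essential $m$-dissipativity of
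Kolmogorov operators corresponding to periodic 2D-Navier Stokes equations,
\emph{Atti Accad. Naz. Lincei Rend. Lincei (9) Mat. Appl.}, \textbf{15}(1) (2004),
29--38.

\bibitem{BDRS} V. I. Bogachev, G. Da Prato, M. R\"ockner and S. V. Shaposhnikov, An
analytic approach to infinite-dimensional continuity and Fokker-Planck-Kolmogorov
equations, \emph{Ann. Sc. Norm. Super. Pisa Cl. Sci. (5)}, \textbf{14} (2015),
983--1023; arXiv:1305.7348.

\bibitem{DD03} G. Da Prato and A. Debussche, Ergodicity for the 3D stochastic
Navier-Stokes equations, \emph{J. Math. Pures Appl.}, \textbf{82} (2003), 877--947.

\bibitem{DD07} G. Da Prato and A. Debussche, $m$-dissipativity of Kolmogorov
operators corresponding to Burgers equations with space-time white noise,
\emph{Potential Anal.}, \textbf{26} (2007), 31--55.

\bibitem{DD08} G. Da Prato and A. Debussche, On the martingale problem associated to
the 2D and 3D stochastic Navier-Stokes equations, arXiv:0805.1906.

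\bibitem{GM} S. Gautam and M. T. Mohan, Kolmogorov equations for 2D stochastic
convective Brinkman-Forchheimer equations: Analysis and applications,
arXiv:2412.20948.

\bibitem{GM2} S. Gautam and M. T. Mohan, Kolmogorov equations for stochastic
convective Brinkman-Forchheimer equations forced by L\'evy noise and its application
to infinite horizon problems, arXiv:2606.27324.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential
Equations of Second Order}, Second edition, Springer-Verlag, Berlin, 1983.

\bibitem{IL} H. Ishii and P.-L. Lions, Viscosity solutions of fully nonlinear
second-order elliptic partial differential equations, \emph{J. Differential
Equations}, \textbf{83} (1990), 26--78.

\bibitem{IS} T. Iwaniec and C. Sbordone, Weak minima of variational integrals,
\emph{J. Reine Angew. Math.}, \textbf{454} (1994), 143--161.

\bibitem{Ka} T. Kato, Schr\"odinger operators with singular potentials,
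\emph{Israel J. Math.}, \textbf{13} (1972), 135--148.

\bibitem{KM} K. Kinra and M. T. Mohan, Random attractors and invariant measures for
stochastic convective Brinkman-Forchheimer equations on 2D and 3D unbounded domains,
\emph{Discrete Contin. Dyn. Syst. Ser. B}, \textbf{29}(1) (2024), 377--425.

\bibitem{KS} S. Kuksin and A. Shirikyan, \emph{Mathematics of Two-Dimensional
Turbulence}, Cambridge University Press, Cambridge, 2012.

\bibitem{Mo} M. T. Mohan, Stochastic convective Brinkman-Forchheimer equations,
arXiv:2007.09376.

\bibitem{On} M. Ondrej\'at, Brownian representations of cylindrical local
martingales, martingale problem and strong Markov property of weak solutions of SPDEs
in Banach spaces, \emph{Czechoslovak Math. J.}, \textbf{55}(4) (2005), 1003--1039.

\bibitem{RW} R. Rochberg and G. Weiss, Derivatives of analytic families of Banach
spaces, \emph{Ann. of Math. (2)}, \textbf{118} (1983), 315--347.

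\bibitem{RS} M. R\"ockner and Z. Sobol, A new approach to Kolmogorov equations in
infinite dimensions and applications to the stochastic 2D Navier-Stokes equation,
\emph{C. R. Math. Acad. Sci. Paris}, \textbf{345}(5) (2007), 289--292.

\bibitem{St} W. Stannat, $L^p$-uniqueness of Kolmogorov operators associated with
2D-stochastic Navier-Stokes-Coriolis equations, \emph{Math. Nachr.},
\textbf{284}(17-18) (2011), 2287--2296.

\end{thebibliography}
\end{document}
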